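# Mutual Information from Moments via Gram Determinants

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the formula of Alghamdi and Calmon that expresses the mutual information $I(X;Y)$ through the law of $X$ and the unconditional and conditional moments of $Y$. The formula depends on the fine structure of a rational function, the polynomial minimum mean-squared error of a Gaussian channel. We write the numerator of this function as a Gram determinant and replace the channel output by the noise in one of its arguments. This single elementary operation takes the place of the permutation expansions, MMSE-dimension asymptotics, and moment-problem arguments of the earlier proofs.**

## I. Introduction

Moments are easy to estimate from data, which makes them an attractive starting point for computing information measures. Alghamdi and Calmon [1] obtained a formula for $I(X;Y)$ in terms of moments by restricting the estimators in the I-MMSE relation [3] to polynomials of degree at most $n$. The resulting error is called the polynomial MMSE (PMMSE).

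Most of the work behind their formula goes into describing this error for an input $R$ observed as $Z=\sqrt t R+N$, with $N$ standard Gaussian noise. With $d=\binom{n+1}{2}$, the description is

$$\mathrm{pmmse}_n(R|Z)=\frac{A(t)}{B(t)}+\frac1d\,\frac{B'(t)}{B(t)}, \tag{1}$$

where $A$ and $B$ are polynomials built from the moments of $R$, with $\deg B\le d$, $\deg A\le d-2$, and $A(0)=0$. The difficulty is that the normal equations give only $\deg A\le d$, so two successive leading coefficients must be shown to cancel.

We know of two earlier treatments. In [1, Appendix C], the cofactors of a Hankel matrix are expanded over permutations. A sign-reversing pairing gives the first cancellation, and a similar, longer computation is indicated for the second. The extended version [2, Section 5.1.2] handles continuous inputs using results on the MMSE dimension [4], and then reaches general inputs through the truncated Hamburger moment problem.

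We instead put the numerator in a form from which its leading term can be read off. Let $\Gamma$ denote the Gram determinant in $L^2$. By Gram's classical distance formula, the PMMSE has numerator $\Gamma(1,Z,\dots,Z^n,R)$. Since $Z-\sqrt tR=N$,

$$\Gamma(1,Z,Z^2,\dots,Z^n,R)=\Gamma(1,R,Z^2,\dots,Z^n,N). \tag{2}$$

On the right, only $Z^2,\dots,Z^n$ depend on $t$. Letting $t\to\infty$ gives both cancellations at once, for every input law. To our knowledge, (2) has not been used for this problem before. The remaining condition $A(0)=0$ involves only two moments of $R$, so it can be checked on a Gaussian input.

The passage from (1) to mutual information follows the outline of [1], and uses the same classical Fourier argument for the density of polynomials. We need only pointwise convergence of the PMMSE, so the uniform convergence theorem of [1] drops out of the proof. We recover that theorem separately for completeness.

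Section II fixes notation and records the standard facts we cite. Section III states the results on the PMMSE, and Section IV states the formula. Appendices A–C contain its complete proof, which uses no result from [1] or [2].

## II. Preliminaries

### A. Notation and Assumptions

Logarithms are natural, $n$ is a positive integer, and $d=1+2+\cdots+n$. The noise $N\sim\mathcal N(0,1)$ is independent of $(X,Y)$ and of every channel input. We write $Y_x$ for a random variable with law $P_{Y|X=x}$, and $\mathbb E_X$ for the average over $x\sim P_X$.

A real random variable $R$ is *light-tailed* if $\mathbb Ee^{\delta|R|}<\infty$ for some $\delta>0$. When $\mathbb ER^{2n}<\infty$, its Hankel matrix is $M_{R,n}=(\mathbb ER^{i+j})_{0\le i,j\le n}$. A polynomial in the moments of $R$ is *homogeneous of degree $k$* if it is a linear combination of products $\mathbb ER^{i_1}\cdots\mathbb ER^{i_m}$ with $i_1+\cdots+i_m=k$, whose coefficients do not depend on $R$.

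The setting of [1] is that $X$ takes finitely many values, $Y$ and the $Y_x$ are continuous, and the moment generating function of $Y$ is finite everywhere. We assume only that $Y$ is light-tailed, which is the tail condition of [2].

### B. The I-MMSE Relation

As in [1], we start from the following identity.

**Theorem 1** (Guo, Shamai, and Verdú [3])**.** *If $\mathbb ER^2<\infty$ and $\gamma>0$, then*

$$I(R;R+\gamma^{-1/2}N)=\frac12\int_0^\gamma \mathrm{mmse}(R|\sqrt tR+N)\,dt, \tag{3}$$

*where $\mathrm{mmse}(W|Z)=\mathbb E[(W-\mathbb E[W|Z])^2]$.*

We also use the chain rule, the data-processing inequality, and the lower semicontinuity of relative entropy [5]: if probability measures on $\mathbb R$ satisfy $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly, then

$$\liminf_{k\to\infty}D(\mu_k\|\nu_k)\ge D(\mu\|\nu). \tag{4}$$

## III. Polynomial MMSE

**Definition 1** ([1])**.** For $W,Z^n\in L^2$, let $\mathrm{pmmse}_n(W|Z)$ be the squared $L^2$-distance from $W$ to the span of $1,Z,\dots,Z^n$.

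The following consequence of Fourier uniqueness is proved in Appendix A.

**Proposition 1.** *If $W\in L^2$ and $Z$ is light-tailed, then $\mathrm{pmmse}_n(W|Z)$ decreases to $\mathrm{mmse}(W|Z)$ as $n\to\infty$.*

### A. Geometric Interpretation

For $V_0,\dots,V_m\in L^2$, the Gram determinant

$$\Gamma(V_0,\dots,V_m):=\det\big(\mathbb E[V_iV_j]\big)_{0\le i,j\le m}$$

is the squared volume of the parallelepiped with edges $V_0,\dots,V_m$. It is continuous in its arguments, nonnegative, and zero exactly when the arguments are linearly dependent. Note that $\det M_{Z,n}=\Gamma(1,Z,\dots,Z^n)$. We use two classical rules (see, e.g., [6, Ch. VIII]).

- **(G1)** Permuting the arguments, or adding to one of them a linear combination of the others, does not change $\Gamma$. Multiplying one argument by $\lambda$ multiplies $\Gamma$ by $\lambda^2$.
- **(G2)** $\Gamma(V_0,\dots,V_m,W)=\Gamma(V_0,\dots,V_m)\cdot\operatorname{dist}\big(W,\operatorname{span}\{V_0,\dots,V_m\}\big)^2$.

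Rule (G1) holds because applying a matrix $T$ to the arguments turns the Gram matrix $G$ into $TGT^{\mathsf T}$. For (G2), subtract from $W$ its projection onto the span, which makes the Gram matrix block diagonal.

### B. The PMMSE in a Gaussian Channel

The next theorem, which is [1, Theorem 3], supplies the coefficients of the mutual information formula. We prove it in Appendix B.

**Theorem 2.** *Let $\mathbb ER^{2n}<\infty$ and $Z=\sqrt tR+N$. For all $t\ge0$,*

$$\mathrm{pmmse}_n(R|Z)=\frac{A_{R,n}(t)}{B_{R,n}(t)}+\frac1d\,\frac{B_{R,n}'(t)}{B_{R,n}(t)}, \tag{5}$$

*where the polynomials*

$$A_{R,n}(t)=\sum_{j=1}^{d-2}a_j^{(n)}(R)\,t^j,\qquad B_{R,n}(t)=c^{(n)}+\sum_{j=1}^{d}b_j^{(n)}(R)\,t^j \tag{6}$$

*(an empty sum being zero) have the following properties:*

1. *$B_{R,n}(t)=\det M_{Z,n}>0$ for $t\ge0$;*
2. *with $\mathbf v=(\mathbb E[RZ^k])_{0\le k\le n}$,*
$$A_{R,n}=B_{R,n}\cdot\big(\mathbb ER^2-\mathbf v^{\mathsf T}M_{Z,n}^{-1}\mathbf v\big)-B_{R,n}'/d;$$
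3. *$a_j^{(n)}(R)$ and $b_j^{(n)}(R)$ are polynomials in the first $2n$ moments of $R$, homogeneous of degrees $2j+2$ and $2j$, respectively;*
4. *$b_d^{(n)}(R)=\det M_{R,n}\ge0$, with strict inequality exactly when $|\mathrm{supp}(R)|>n$;*
5. *$c^{(n)}=\det M_{N,n}=\prod_{k=1}^nk!$.*

Proposition 1 and Theorem 2 also yield [1, Theorem 2]. The short deduction is in Appendix D, and nothing else here depends on it.

**Corollary 1.** *For light-tailed $R$, the convergence $\mathrm{pmmse}_n(R|\sqrt tR+N)\to\mathrm{mmse}(R|\sqrt tR+N)$ is uniform over $t\ge0$.*

## IV. The Formula for Mutual Information

Following [1], put $\Theta_n(R;t)=A_{R,n}(t)/B_{R,n}(t)$. By Theorem 2, the quantity

$$J_n(R;\gamma):=\frac12\int_0^\gamma\Theta_n(R;t)\,dt+\frac{\log B_{R,n}(\gamma)}{n(n+1)} \tag{7}$$

depends on $R$ only through its first $2n$ moments. We now state the main theorem, whose proof is in Appendix C.

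**Theorem 3.** *Let $X$ be any random variable, and let $Y$ be light-tailed. Then, as an identity in $[0,\infty]$,*

$$I(X;Y)=\lim_{\gamma\to\infty}\lim_{n\to\infty}\big[J_n(Y;\gamma)-\mathbb E_XJ_n(Y_X;\gamma)\big]. \tag{8}$$

*In particular, if $X$ has finite support $\mathcal X$, then*

$$\begin{aligned}I(X;Y)=\lim_{\gamma\to\infty}\lim_{n\to\infty}\Bigg[&\frac12\int_0^\gamma\big(\Theta_n(Y;t)-\mathbb E_X\Theta_n(Y_X;t)\big)\,dt\\&+\frac1{n(n+1)}\log\frac{c^{(n)}+\sum_{j=1}^db_j^{(n)}(Y)\gamma^j}{\prod_{x\in\mathcal X}\big(c^{(n)}+\sum_{j=1}^db_j^{(n)}(Y_x)\gamma^j\big)^{P_X(x)}}\Bigg].\end{aligned} \tag{9}$$

Equation (9) is the formula of [1, Theorem 4]. For a version with the limits in the opposite order, under the additional assumption that $Y$ has finite differential entropy, see [2, Theorem 34].

## Appendix A: Proof of Proposition 1

Let $U$ be the projection of $W$ onto the $L^2$-closure of the polynomials in $Z$, and set $\Delta=W-U$. Then $U$ is a function of $Z$, and $\mathrm{pmmse}_n(W|Z)$ decreases to $\mathbb E\Delta^2$. It therefore suffices to show that $\mathbb E[\Delta|Z]=0$, since this gives $U=\mathbb E[W|Z]$.

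Choose $\delta>0$ with $\mathbb Ee^{2\delta|Z|}<\infty$. By Cauchy–Schwarz, $|\Delta|e^{\delta|Z|}$ is integrable, so $F(u)=\mathbb E[\Delta e^{iuZ}]$ is holomorphic on the strip $|\operatorname{Im}u|<\delta$. Its derivatives at the origin are $i^k\mathbb E[\Delta Z^k]=0$ for $k\ge0$, so $F\equiv0$. On the real line, $F$ is the Fourier transform of the finite signed measure $S\mapsto\mathbb E[\Delta\mathbf 1_S(Z)]$. This measure is therefore zero, which says that $\mathbb E[\Delta|Z]=0$. □

## Appendix B: Proof of Theorem 2

Write $Z=sR+N$ and $t=s^2$, and define

$$B:=\Gamma(1,Z,\dots,Z^n),\qquad Q:=\Gamma(1,Z,\dots,Z^n,R).$$

Since $Z$ has a density, its powers are linearly independent. Hence $B>0$, and (G2) gives

$$\mathrm{pmmse}_n(R|Z)=Q/B. \tag{10}$$

### A. Rationality

Every entry of the two Gram matrices has the form

$$\mathbb E[R^rZ^k]=\sum_{i=0}^k\binom ki\,\mathbb E[N^{k-i}]\,\mathbb E[R^{r+i}]\,s^i,\qquad r+k\le2n.$$

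A term of a determinant uses each row and each column once, so the exponents $r$ add up to $0$ in a term of $B$ and to $2$ in a term of $Q$. Thus $B$ and $Q$ are polynomials in $s$. Their coefficients of $s^i$ are polynomials in the first $2n$ moments of $R$, homogeneous of degrees $i$ and $i+2$, respectively.

By the symmetry of $N$, the pair $(R,-sR+N)$ has the same law as $(R,-Z)$. By (G1), replacing $Z$ with $-Z$ changes neither determinant. So $B$ and $Q$ are even in $s$, and we regard them from now on as polynomials in $t$.

Set $A:=Q-B'/d$. With $A_{R,n}=A$ and $B_{R,n}=B$, equation (10) becomes (5), and properties 1 and 3 hold. Property 2 is the Schur complement formula for $Q$. It remains to find the highest and lowest coefficients of $A$ and $B$.

### B. Leading Coefficients

In $Q$, subtract $s$ times the argument $R$ from the argument $Z$, and then swap these two arguments. By (G1),

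$$Q=\Gamma(1,R,Z^2,\dots,Z^n,N),$$

which reads $\Gamma(1,R,N)$ when $n=1$. Now divide each argument $Z^k$ by $s^k$ and let $s\to\infty$. Since $(Z/s)^k\to R^k$ in $L^2$ for $k\le n$,

$$\frac{B(t)}{t^d}\to\Gamma(1,R,\dots,R^n),\qquad \frac{Q(t)}{t^{d-1}}\to\Gamma(1,R,\dots,R^n,N). \tag{11}$$

The noise $N$ is a unit vector orthogonal to $1,R,\dots,R^n$. By (G2), both limits therefore equal $\det M_{R,n}$. As $B$ and $Q$ are polynomials, this means that

$$B(t)=(\det M_{R,n})\,t^d+\text{lower terms},\qquad Q(t)=(\det M_{R,n})\,t^{d-1}+\text{lower terms}.$$

Hence $A=Q-B'/d$ has no term of degree above $d-2$.

Property 4 follows as well. The Gram determinant $\det M_{R,n}$ is zero exactly when some nonzero polynomial of degree at most $n$ vanishes at $R$ almost surely, that is, when $|\mathrm{supp}(R)|\le n$.

### C. Constant Terms

At $t=0$ we have $Z=N$. The monic Hermite polynomials satisfy $\mathbb E[H_j(N)H_k(N)]=k!\,\delta_{jk}$, so (G1) gives property 5:

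$$c^{(n)}:=B(0)=\det M_{N,n}=\Gamma\big(H_0(N),\dots,H_n(N)\big)=\prod_{k=1}^nk!.$$

Let $\sigma^2$ be the variance of $R$. Since $R$ is independent of $N$, equation (10) gives $Q(0)=c^{(n)}\sigma^2$.

The coefficient $B'(0)$ is homogeneous of degree $2$, so it depends only on $\mathbb ER$ and $\mathbb ER^2$. To compute it, we may therefore take $R$ to be Gaussian, possibly degenerate, with the same mean and variance. Then $Z$ has the law of $\alpha N+\beta$, where $\alpha^2=1+\sigma^2t$ and $\beta=s\,\mathbb ER$. Since $(\alpha N+\beta)^k$ equals $\alpha^kN^k$ plus lower powers of $N$, rule (G1) gives $B(t)=c^{(n)}(1+\sigma^2t)^d$ for this input. Thus $B'(0)=d\,c^{(n)}\sigma^2$ for every input, and

$$A(0)=Q(0)-B'(0)/d=0.$$

This establishes (6) and completes the proof. □

## Appendix C: Proof of Theorem 3

Fix $\gamma>0$ and a light-tailed $R$. Integrating (5) gives

$$J_n(R;\gamma)-\frac{\log c^{(n)}}{n(n+1)}=\frac12\int_0^\gamma\mathrm{pmmse}_n(R|\sqrt tR+N)\,dt. \tag{12}$$

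The integrand lies in $[0,\mathbb ER^2]$. It tends to $\mathrm{mmse}(R|\sqrt tR+N)$ by Proposition 1, because $\sqrt tR+N$ is light-tailed. By dominated convergence and (3), the quantity (12) tends to $I(R;R+\gamma^{-1/2}N)$ as $n\to\infty$.

This applies to $R=Y$. It also applies to $R=Y_x$ for almost every $x$, since $\mathbb E_X\mathbb Ee^{\delta|Y_X|}=\mathbb Ee^{\delta|Y|}$. In the latter case (12) lies between $0$ and $\gamma\,\mathbb EY_x^2/2$, which is $P_X$-integrable, so the limit passes through $\mathbb E_X$. The terms containing $c^{(n)}$ cancel on subtraction. With $V_\gamma=Y+\gamma^{-1/2}N$, we obtain

$$\lim_{n\to\infty}\big[J_n(Y;\gamma)-\mathbb E_XJ_n(Y_X;\gamma)\big]=I(Y;V_\gamma)-I(Y;V_\gamma|X)=I(X;V_\gamma). \tag{13}$$

All three informations are finite, and the last equality is the chain rule for the Markov chain $X\to Y\to V_\gamma$.

Now let $\gamma\to\infty$. Data processing gives $I(X;V_\gamma)\le I(X;Y)$. In the other direction, $P_{V_\gamma}\to P_Y$ and $P_{V_\gamma|X=x}\to P_{Y|X=x}$ weakly. By Fatou's lemma and (4),

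$$\liminf_{\gamma\to\infty}I(X;V_\gamma)=\liminf_{\gamma\to\infty}\mathbb E_XD(P_{V_\gamma|X}\|P_{V_\gamma})\ge\mathbb E_XD(P_{Y|X}\|P_Y)=I(X;Y).$$

This proves (8). When $X$ has finite support, $\mathbb E_X$ is a finite sum, and substituting (7) into (8) gives (9). □

## Appendix D: Proof of Corollary 1

We use Dini's compactness argument, as does [1]. Let $g_n(t)$ be the PMMSE minus the MMSE. By Proposition 1, $g_n$ decreases pointwise to $0$. The linear estimator $Z/\sqrt t$ shows that $g_n(t)\le1/t$ for $t>0$.

Let $\phi$ be the standard Gaussian density, and put $m_k(t,z)=\mathbb E[R^k\phi(z-\sqrt tR)]$. By Bayes' rule,

$$\mathrm{mmse}(R|\sqrt tR+N)=\int_{\mathbb R}\left(m_2(t,z)-\frac{m_1(t,z)^2}{m_0(t,z)}\right)dz.$$

The integrand is nonnegative and continuous in $t$, so the MMSE is lower semicontinuous in $t$ by Fatou's lemma. The PMMSE is continuous by Theorem 2. For each $\varepsilon>0$, the sets $\{t\ge0: g_n(t)\ge\varepsilon\}$ are therefore closed subsets of $[0,1/\varepsilon]$. They decrease with $n$ and have empty intersection, so they are empty for all large $n$. □
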